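# Two-Point Resolution Limit of the Capon-Weighted Atomic Norm with Fewer Channels than Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Mo, Tang and Xu showed that an atomic norm with Capon's weight recovers $K$ arbitrarily close frequencies from noiseless data whose amplitude matrix has rank $K$. This requires $L\ge K$ channels. We determine how much of the result survives when $L<K$. We consider $N$ noiseless samples per channel, i.i.d. Gaussian amplitudes, and one pair of frequencies at distance $o(1/N)$ in an otherwise well-separated spectrum. In this setting the threshold distance for exact recovery is of order

$$\frac1N\max\left\{K^{-1/4},\ (1-L/K)^{3/8}\right\}.$$

Above this order the method succeeds, with probability tending to one, when its regularization parameter is small. Below it the method fails, with probability tending to one, for every deterministic choice of the parameter. If $L\to\infty$ and $K-L\ge K^{1/3}$, data-dependent choices fail as well. For small regularization we also find the limiting success probability inside the transition, with exact constants.

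**Keywords:** Spectral super-resolution, weighted atomic norm, resolution limit, rank deficiency, dual certificate

## 1 Introduction

Multichannel spectral super-resolution is the problem of recovering frequencies $f_1,\dots,f_K$ on the unit circle $\mathbb T=\mathbb R/\mathbb Z$ from the $N\times L$ matrix

$$Y=\sum_{k=1}^K a(f_k)s_k=A(f)S,\qquad a(f)=\left[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}\right]^T. \tag{1}$$

The row $s_k$ of $S$ holds the amplitudes of the $k$th component in the $L$ channels.

The atomic norm method (ANM) solves this problem by convex optimization when the frequencies are separated by about $4/N$ [2, 3]. Under that condition, additional channels reduce the number of samples needed [4]. A separation of order $1/N$ is also necessary in general [5, 6, 7].

Yang, Mo, Tang and Xu [1] removed the separation condition. Building on [8], they weighted the atoms by a regularized inverse of the sample covariance matrix. They proved that this weighted atomic norm method (WANM) is exact for all small values of the regularization parameter, provided that $K<N$ and $S$ has full row rank. Under the same assumption the weight already vanishes at the true frequencies in the limit, and the subspace method MUSIC is exact. Their theorem thus leaves two questions open. How fast does the resolution deteriorate when the rank assumption fails? Can the convex program resolve frequencies that the weight alone does not?

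The effect of rank has been studied for finite dictionaries. Unweighted mixed norms gain nothing from it in the worst case [9], and rank-deficient data are handled by greedy, hybrid or nonconvex methods [9, 10, 11, 12]. For continuous frequencies, resolution in noise has been analyzed for MUSIC [13] and, independently of any algorithm, for two sources in one channel [14]. To our knowledge, neither a recovery guarantee nor a lower bound was known for the weight of [1] when $L<K$.

In this paper, we answer both questions for noiseless data with Gaussian amplitudes and one pair of frequencies at distance $\delta/N$, $\delta\to0$, in an otherwise separated spectrum. The threshold for exact recovery is of order

$$\delta_*=\max\left\{K^{-1/4},\ (1-L/K)^{3/8}\right\}. \tag{2}$$

A single missing channel therefore raises the resolution limit from zero to order $K^{-1/4}/N$. The limit keeps this order until about $K^{1/3}$ channels are missing, and then grows with exponent $3/8$. In the latter range there are separations at which WANM is exact, although ANM fails and the MUSIC spectrum does not resolve the pair.

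The proof reduces the existence of a dual certificate to one scalar inequality. The certificate comes from [1, 3]. Bernstein's inequality was used to rule out certificates in [5, 6], and certificates for colliding positive spikes were studied in [15]. Our intuition that a shortage of channels acts as regularization is familiar from beamforming [16]. The new ingredients are an asymptotically exact criterion that is uniform in $N$ and $K$, and its analysis for a weight that depends on the amplitudes.

We use the following notation. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|F\|_\infty=\sup_t\|F(t)\|$. Divided differences, possibly with repeated nodes, are written $F[x_0,\dots,x_j]$. The letters $c,C$ denote positive absolute constants. The symbols $O_P$ and $o_P$ denote orders in probability, and $x\lesssim y$ means $x=O_P(y)$.

Section 2 states the results. Section 3 derives deterministic recovery conditions, and Sections 4 and 5 prove the two theorems. Section 6 gives examples and Section 7 concludes.

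## 2 Main Results

### 2.1 Weighted Atomic Norm Method

Let $W\succeq0$ and suppose that $w(f)=\sqrt{a^H(f)Wa(f)}$ is positive on $\mathbb T$. The weighted atomic norm of $Y$ is the infimum of $\sum_j w(\tilde f_j)\|\tilde s_j\|$ over all decompositions $Y=\sum_j a(\tilde f_j)\tilde s_j$. By [8], it is the value of the semidefinite program

$$\min_{\Sigma,\ T\text{ Toeplitz}}\ \frac12\operatorname{tr}\Sigma+\frac12\operatorname{tr}(WT)\quad\text{subject to}\quad\begin{bmatrix}\Sigma&Y^H\\Y&T\end{bmatrix}\succeq0 .$$

We say that WANM *succeeds* if (1) is the only decomposition attaining the norm. It *fails* if (1) does not attain the norm.

The weight of [1] is

$$W_\epsilon=(I+\epsilon^{-1}\widehat R)^{-1},\qquad \widehat R=YY^H/L .$$

We include its two limits. The matrix $W_\infty=I$ gives ANM. The matrix $W_0$ is the projection onto $\operatorname{range}(Y)^\perp$, and for it $w^{-2}$ is the MUSIC spectrum. We also consider mixtures $\int W_\epsilon\,d\nu(\epsilon)$, where $\nu$ is a probability measure on $[0,\infty]$. These include the powers $W_\epsilon^p$ for $0<p\le1$.

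Let $\mathcal E$ be the event that there is an $\epsilon_0>0$ such that WANM with $W_\epsilon$ succeeds for all $0<\epsilon\le\epsilon_0$. Theorem 1 of [1] says that $\mathcal E$ holds whenever the frequencies are distinct and $\operatorname{rank}S=K<N$.

### 2.2 Resolution Limit

**Assumption 1.** We consider a sequence of problems (1) with the following properties.

1. $N\ge20$, $1\le L<K$, and the entries of $S$ are i.i.d. standard complex Gaussian.
2. The frequencies are deterministic, and $f_1,f_3,\dots,f_K$ have mutual wrap-around distances at least $4/N$.
3. $f_2=f_1+\delta/N$, where $\delta>0$ and $\delta\to0$.

Otherwise $N,K,L$ and the frequencies may vary freely along the sequence, and the three integers may stay bounded. We write

$$d=K-L,\qquad \eta=d/K .$$

**Theorem 1.** *Suppose Assumption 1 holds, and let $\delta_*$ be given by (2).*

*(a) If $\delta/\delta_*\to0$, then for every deterministic sequence of parameters $\epsilon\in[0,\infty]$, WANM with $W_\epsilon$ fails with probability tending to one. Moreover, $\mathbb P(\mathcal E)\to0$.*

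*(b) If $\delta/\delta_*\to0$, $L\to\infty$ and $d\ge K^{1/3}$, then with probability tending to one WANM fails simultaneously for all $W_\epsilon$ and all their mixtures.*

*(c) If $\delta/\delta_*\to\infty$, then $\mathbb P(\mathcal E)\to1$, and WANM with $W_0$ succeeds with probability tending to one.*

With $K$ and $L$ fixed, part (a) shows that the rank assumption of [1] cannot be weakened by even one. Part (b) covers every data-driven tuning of $\epsilon$. Part (c) shows that the lower bound has the right order.

The limit belongs to this method and concerns exact recovery. The frequencies remain identifiable, and they can be found after a preprocessing step such as spatial smoothing [17].

### 2.3 Limiting Success Probability

Let $f_c=f_1+\delta/(2N)$ be the midpoint of the pair, and let $A_-$ be $A(f)$ without its second column. Define

$$\Lambda=N\operatorname{tr}(A_-^HA_-)^{-1},\quad \kappa_1=\frac{\operatorname{dist}(a(f_2),\operatorname{range}A_-)}{\sqrt N\,\delta},\quad \kappa_2=\frac{4\operatorname{dist}(a(f_c),\operatorname{range}A(f))}{\sqrt N\,\delta^2}.$$

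We will see that $\Lambda/K$, $\kappa_1$ and $\kappa_2$ lie between positive absolute constants. For independent standard complex Gaussian rows $v_1,v_2\in\mathbb C^{1\times d}$, put

$$\xi_d=\Re(v_1v_2^H)\sqrt{\|v_1\|^{-2}+\|v_2\|^{-2}}. \tag{3}$$

This variable has no atoms. As $d\to\infty$ it converges in law to a real standard Gaussian variable $\xi_\infty$.

**Theorem 2.** *Suppose Assumption 1 holds, $d\to d_\infty\in\{1,2,\dots,\infty\}$, and*

$$\frac1{\kappa_2\sqrt\Lambda\,\delta^2}\to\alpha,\qquad \frac{\sqrt2\,(d/\Lambda)^{3/2}}{\kappa_1^2\kappa_2\,\delta^4}\to\beta,$$

*where $\alpha,\beta$ are finite and $(\alpha,\beta)\ne(0,1)$. Then*

$$\mathbb P(\mathcal E)\to\mathbb P\left(|\alpha\xi_{d_\infty}+\beta|<1\right).$$

*The success probability of WANM with $W_0$ has the same limit.*

The two exponents in (2) can be read off as follows. The weight at the pair is of order $\sqrt\eta$ relative to its maximum. Near the threshold, the correlation between the two weighted atoms has a random part of order $d^{-1/2}$ and a bias of order $\eta/\delta^2$. A certificate exists when the product of the weight and this correlation is below a multiple of $\delta^2$. The random part gives $K^{-1/4}$ and the bias gives $\eta^{3/8}$.

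## 3 Deterministic Recovery Conditions

### 3.1 Preliminaries

We may assume that $\delta$ is smaller than an absolute constant. Write $f=f_c+t/N$, so that the true frequencies become nodes $t_k$ with $t_1=-\delta/2$ and $t_2=\delta/2$. Distances between values of $t$ are taken modulo $N$. Put

$$u(t)=N^{-1/2}e^{-i\pi(N-1)t/N}a(f_c+t/N),\qquad A=[u(t_1),\dots,u(t_K)],\qquad G=A^HA .$$

The phase factors can be absorbed into the rows of $S$ without changing its law. After rescaling $Y$, $w$ and $\epsilon$, we may therefore take

$$Y=AS,\qquad W_\epsilon=(I+YY^H/\epsilon)^{-1},\qquad w(t)=\|W^{1/2}u(t)\| .$$

All our weights satisfy $W_0\preceq W\preceq I$, and almost surely they give $w>0$. Indeed, $w(t)=0$ implies $u(t)\in\operatorname{range}(AS)$. Since $K<N$, this forces $t$ to be a node and $\operatorname{range}S$ to contain a coordinate vector, which has probability zero.

Let $\mathcal I=\{1,2\}$, $\mathcal J=\{3,\dots,K\}$ and $\mathcal T=\{1\}\cup\mathcal J$. As subscripts, these sets select the corresponding columns of $A$, rows of $S$ and blocks of $G$. Let $\Pi$ be the projection onto $\operatorname{range}A$ and let $\Pi^\perp=I-\Pi$. Newton's interpolation formula gives

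$$\Pi^\perp u(t)=\omega(t)h(t),\qquad \omega(t)=(t-t_1)(t-t_2),\qquad h(t)=\Pi^\perp u[t_1,t_2,t]. \tag{4}$$

In particular, $\|h(0)\|=\kappa_2$.

A *dual polynomial* is a row-valued function $u^H(t)U$. Equivalently, it is $e^{i\pi(N-1)t/N}$ times a polynomial of degree less than $N$ in $\zeta(t)=e^{-i2\pi t/N}$. We use two classical facts.

*Bernstein's inequality.* If $F$ is a finite combination of exponentials $e^{i\lambda t}$ with real $|\lambda|\le\lambda_0$, then

$$\|F[x_0,\dots,x_j]\|\le\|F^{(j)}\|_\infty/j!\le\lambda_0^j\|F\|_\infty/j!\,.$$

The bound of order $j+1$ is a Lipschitz constant, in each argument, for the divided difference of order $j$. For $u$ and for dual polynomials we may take $\lambda_0=\pi$.

*The Montgomery–Vaughan inequality* [18]. If $F$ is a Vandermonde matrix with $n$ rows whose frequencies are $\Delta$-separated on $\mathbb T$, then

$$\|F^HF-nI\|\le1/\Delta. \tag{5}$$

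Thus $\frac34I\preceq G_{\mathcal T}\preceq\frac54I$, and $\Lambda=\operatorname{tr}G_{\mathcal T}^{-1}$ is of order $K$.

**Lemma 1.** *Let $\psi(t)=\min\{1,\operatorname{dist}(t,t_2)\}\cdot\min\{1,\min_{k\in\mathcal T}\operatorname{dist}(t,t_k)\}$. Then $\|\Pi^\perp u(t)\|\ge c\psi(t)$ for all $t$, and $c\le\kappa_1,\kappa_2\le C$.*

*Proof.* Fix $t$, and let $t_j$ be a nearest node with $j\in\mathcal T$. The points $t$ and $t_k$, $k\in\mathcal T\setminus\{j\}$, are $2$-separated. Apply (5) with $n=\lceil2N/3\rceil$. It yields a polynomial in $\zeta$ of degree less than $2N/3$, with coefficient norm at most $\sqrt{6/N}$, that equals one at $t$ and zero at the other points.

For a point $t'$ at distance $x$ from $t$, let $m=\lfloor N/(2\max\{3,x\})\rfloor$. Then $1\le m\le N/6$. The factor $\zeta^m-\zeta^m(t')$ vanishes at $t'$, and its modulus at $t$ is $2\sin(\pi mx/N)\ge c\min\{1,x\}$.

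Multiply the polynomial by these factors for $t'=t_j$ and $t'=t_2$. The degree stays below $N$. We obtain a vector $z$ with $\|z\|\le C$, $A^Hz=0$ and $|u^H(t)z|\ge c\psi(t)$, which proves the first claim.

Taking $t=0$ gives $\kappa_2\ge c$. Taking $t=t_2$ and omitting the second factor gives $\kappa_1\ge c$. Bernstein's inequality gives $\kappa_1\le\pi$ and $\kappa_2\le\pi^2/2$. ∎

We next isolate the ill-conditioned direction of $G$. Let $V$ be any matrix with rows $v_1,\dots,v_K$. Let $u_\perp$ be the normalized component of $u(t_2)$ orthogonal to $\operatorname{range}A_{\mathcal T}$. The minimum-norm solution of $A^HZ=V$ is

$$Z=AG^{-1}V=A_{\mathcal T}G_{\mathcal T}^{-1}V_{\mathcal T}+u_\perp y,\qquad y=\frac{v_2-v_1}{\kappa_1\delta}-r^HV_{\mathcal T}, \tag{6}$$

where $r=\kappa_1^{-1}G_{\mathcal T}^{-1}A_{\mathcal T}^Hu[t_1,t_2]$ satisfies $\|r\|\le C$. To check (6), use $u(t_2)=u(t_1)+\delta u[t_1,t_2]$ and $u^H(t_2)u_\perp=\kappa_1\delta$. For a single column $v$, it follows that

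$$v^HG^{-1}v\le C\left(\|v\|^2+|v_2-v_1|^2/\delta^2\right). \tag{7}$$

The next lemma is a version of Hermite–Fejér interpolation that is uniform in $N$, $K$ and $\delta$.

**Lemma 2.** *Let the rows $x_k,x_k'$, $k\in\mathcal J$, and the coefficients of a row-valued quadratic $q(t)$ have norms at most $\sigma$. Then there is a dual polynomial $E$ with $\|E\|_\infty\le C\sigma$ such that*

$$E(t_k)=x_k,\ \ E'(t_k)=x_k'\quad(k\in\mathcal J),\qquad E(t_k)=q(t_k),\ \ E'(t_k)=q'(t_k)\quad(k\in\mathcal I).$$

*Proof.* Let $n=\lceil N/3\rceil$, and let $F$ have columns $(\zeta^j(t_k))_{0\le j<n}$, $k\in\mathcal T$. Define $(\ell_k(t))_{k\in\mathcal T}=F^\dagger(\zeta^j(t))_{0\le j<n}$. Then $\ell_k$ equals one at $t_k$ and zero at the other nodes indexed by $\mathcal T$. By (5), $\sum_k|\ell_k(t)|^2\le n/(n-N/4)\le4$.

With $m=\lfloor N/9\rfloor$, we seek

$$E(t)=\sum_{k\in\mathcal T}\lambda_k(t)\,p_k(\zeta^m(t)),\qquad \lambda_k(t)=e^{i\pi(N-1)t/N}\ell_k^2(t),\qquad\deg p_k\le3 .$$

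This is a dual polynomial. For $k\in\mathcal J$, only the $k$th term affects $E(t_k)$ and $E'(t_k)$. We have $|\lambda_k(t_k)|=1$, $|\lambda_k'|\le C$ and $1/18\le m/N\le1/9$. So a linear $p_k$ with coefficients $O(\sigma)$ meets both conditions. The sum $E_{\mathcal J}$ of these terms satisfies $\|E_{\mathcal J}\|_\infty\le C\sigma$.

On $[t_1,t_2]$ we have $|\lambda_1|\ge1/2$, so $(q-E_{\mathcal J})/\lambda_1$ and its first three derivatives are $O(\sigma)$ there. Choose $p_1$ so that $p_1(\zeta^m)$ has the same divided differences of orders $0,\dots,3$ as this function at the nodes $t_1,t_2,t_1,t_2$. The matrix of this linear system is within $O(\delta)$ of

$$\left[(-2\pi i\,jm/N)^l/l!\right]_{l,j=0}^3,$$

a scaled Vandermonde matrix with uniformly bounded inverse. Hence $p_1$ exists and has coefficients $O(\sigma)$. ∎

### 3.2 Dual Certificate

Write $w_k=w(t_k)$ and $\phi_k=s_k/\|s_k\|$. A *certificate* is a dual polynomial $Q$ such that

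$$Q(t_k)=w_k\phi_k\ \text{ for all }k,\qquad g(t):=w^2(t)-\|Q(t)\|^2\ge0\ \text{ for all }t. \tag{8}$$

If some certificate has $g>0$ away from the nodes, then WANM succeeds [1, Proposition 1].

Conversely, WANM fails if there is no certificate. The dual of the weighted atomic norm is $U\mapsto\sup_t\|u^H(t)U\|/w(t)$. Choose $U$ of dual norm one such that $\Re\operatorname{tr}(U^HY)$ is the norm of $Y$, and let $Q=u^HU$. If (1) attains the norm, then $\sum_k\Re\{s_kQ^H(t_k)\}=\sum_kw_k\|s_k\|$, which forces (8).

Define the $2\times2$ matrix $M=A_{\mathcal I}^HWA_{\mathcal I}$, and put

$$\gamma=\frac{M_{12}}{w_1w_2},\qquad\rho=\phi_1\phi_2^H,\qquad\mu=w_1w_2\,\Re(\gamma-\rho),\qquad\Theta=\frac{\mu}{\delta^2}\sqrt{w_1^{-2}+w_2^{-2}} .$$

Thus $\mu$ measures the mismatch between the correlation of the weighted atoms and that of the amplitudes.

Let $b(t)=u^H(t)W^{1/2}$, so that $w=\|b\|$. For $F=b$ and $F=Q$ we have

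$$F'(t_1)=F[t_1,t_2]-\delta F[t_1,t_2,t_1],\qquad F'(t_2)=F[t_1,t_2]+\delta F[t_1,t_2,t_2].$$

Insert these into $g'=2\Re\{b'b^H-Q'Q^H\}$. If $Q$ takes the values prescribed in (8), then for $k=1,2$ the condition $g'(t_k)=0$ is equivalent to

$$\Re\{Q[t_1,t_2,t_k]\phi_k^H\}=\frac{\Re\{b[t_1,t_2,t_k]\,b^H(t_k)\}}{w_k}-\frac{\mu}{\delta^2w_k}. \tag{9}$$

**Proposition 1.** *Suppose $0\preceq W\preceq I$ and $w>0$. If a certificate exists, then $|\mu|\le\pi^2\delta^2\min\{w_1,w_2\}$. In particular, WANM fails if*

$$w_1|\Re(\gamma-\rho)|>\pi^2\delta^2 .$$

*Proof.* By (8), $g'(t_k)=0$, so (9) holds. Both $b$ and $Q$ are bounded by one. Hence their second divided differences are bounded by $\pi^2/2$. ∎

This necessary condition has an asymptotically exact version. Let $W=W_\epsilon$, and put

$$b_0(t)=u^H(t)\Pi W^{1/2},\qquad\theta=\|b_0\|_\infty,\qquad\rho_{\max}=\max_{k\ne l}|\phi_k\phi_l^H| .$$

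**Proposition 2.** *For each $\tau\in(0,1)$ there is a $\sigma>0$, depending only on $\tau$, with the following property. If $W=W_\epsilon$, $w>0$ and $\delta,\theta,\rho_{\max}\le\sigma$, then WANM fails when $|\Theta|\ge(1+\tau)\kappa_2$ and succeeds when $|\Theta|\le(1-\tau)\kappa_2$.*

The proof occupies the rest of this section. Since $W$ commutes with $\Pi$ and is the identity on $\operatorname{range}\Pi^\perp$,

$$w^2(t)=\|\Pi^\perp u(t)\|^2+\|b_0(t)\|^2,\qquad b(t)b^H(t_k)=b_0(t)b_0^H(t_k). \tag{10}$$

It follows that $w_k$, $w'(t_k)$ and the first term on the right of (9) are all $O(\sigma)$. Expanding the squares also gives

$$\left\|\frac{w_2\phi_2-w_1\phi_1}{\delta}\right\|^2=\|b_0[t_1,t_2]\|^2+\frac{2\mu}{\delta^2}\le C\sigma(1+|\Theta|). \tag{11}$$

*Proof of the failure statement.* Suppose a certificate $Q$ exists. Proposition 1 gives $|\Theta|\le C$, so $\|Q[t_1,t_2]\|\le C\sqrt\sigma$ by (11). By Newton's formula, (4) and (10),

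$$Q(t)=Q(t_1)+(t-t_1)Q[t_1,t_2]+\omega(t)Q[t_1,t_2,t],\qquad\|Q(t)\|\le|\omega(t)|\,\|h(t)\|+\sigma .$$

At $t=\sigma^{1/6}$ we have $\omega(t)\ge\frac34\sigma^{1/3}$, and therefore $\|Q[t_1,t_2,t]\|\le\|h(t)\|+C\sigma^{1/6}$. Both $h$ and $Q[t_1,t_2,\cdot]$ are $C$-Lipschitz. So $z=Q[t_1,t_2,0]$ satisfies $\|z\|\le\kappa_2+C\sigma^{1/6}$.

By (9), $\Re\{z\phi_k^H\}=-\mu/(\delta^2w_k)+O(\sigma)$ for $k=1,2$. Since $|\rho|\le\sigma$,

$$|\Theta|\le\sqrt{1+\sigma}\,\|z\|+C\sigma<(1+\tau)\kappa_2$$

when $\sigma$ is small. ∎

### 3.3 Construction of Dual Certificate

Now suppose $|\Theta|\le(1-\tau)\kappa_2$. We build $Q=Q_0+E$, where $Q_0$ absorbs the mismatch $\mu$ and $E$ is a small correction.

Choose $z$ in the real span of $\phi_1,\phi_2$ such that $\Re\{z\phi_k^H\}=-\mu/(\delta^2w_k)$ for $k=1,2$. For small $\sigma$,

$$\|z\|\le|\Theta|/\sqrt{1-\sigma}\le(1-\tau/2)\kappa_2 .$$

Set

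$$Q_0(t)=\kappa_2^{-2}\,u^H(t)h(0)\,z=\kappa_2^{-2}\,\omega(t)\,h^H(t)h(0)\,z .$$

The Cauchy–Schwarz inequality gives

$$\|Q_0(t)\|\le(1-\tau/2)\|\Pi^\perp u(t)\|, \tag{12}$$

so $Q_0$ vanishes at every node. For $k\in\mathcal I$ we have $Q_0[t_1,t_2,t_k]=z+O(\sigma)$. For $k\in\mathcal J$ we have $|Q_0'(t_k)\phi_k^H|\le C|z\phi_k^H|\le C\sigma$.

There is thus a row $z'$ in the real span of $\phi_1,\phi_2$, with $\|z'\|\le C\sigma$, such that both equations (9) hold with $Q_0[t_1,t_2,t_k]+z'$ in place of $Q[t_1,t_2,t_k]$. Let $E$ be given by Lemma 2 with the data

$$q(t)=w_1\phi_1+(t-t_1)\frac{w_2\phi_2-w_1\phi_1}{\delta}+\omega(t)z',$$

$$x_k=w_k\phi_k,\qquad x_k'=\left(w'(t_k)-\Re\{Q_0'(t_k)\phi_k^H\}\right)\phi_k .$$

By (11) these data are $O(\sqrt\sigma)$, so $\|E\|_\infty\le C\sqrt\sigma$.

The sum $Q=Q_0+E$ satisfies $Q(t_k)=w_k\phi_k$ and $g'(t_k)=0$ for every $k$. For $k\in\mathcal J$, the second property follows from the choice of $x_k'$. For $k\in\mathcal I$, it follows from (9) and $E[t_1,t_2,t_k]=z'$.

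### 3.4 Validation of Dual Certificate

By (10), $g=g_0+g_1$, where

$$g_0=\|\Pi^\perp u\|^2-\|Q_0\|^2,\qquad g_1=\|b_0\|^2-2\Re\{Q_0E^H\}-\|E\|^2 .$$

Lemma 1 and (12) give $g_0\ge c\tau\psi^2$.

The function $g_1$ is $N$-periodic, obeys Bernstein's inequality with $\lambda_0=2\pi$, and satisfies $\|g_1\|_\infty\le C\sqrt\sigma$. It has a double zero at every node, because $g$ and $g_0$ do. We claim that $|g_1|\le C\sqrt\sigma\,\psi^2$.

For $|t|\le2$, the claim follows from $g_1(t)=\omega^2(t)\,g_1[t_1,t_1,t_2,t_2,t]$ and $|\omega(t)|\le C\psi(t)$. Within distance one of a node $t_k$, $k\in\mathcal J$, it follows from Taylor's formula at $t_k$. On the rest of the period, $\psi=1$.

Consequently $g\ge(c\tau-C\sqrt\sigma)\psi^2$. For small $\sigma$ this is positive away from the nodes, which completes the proof of Proposition 2. ∎

## 4 Proof of Theorem 2

### 4.1 The Weight at $\epsilon=0$

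This subsection uses only Assumption 1. The space $\operatorname{range}(S)^\perp$ is a uniformly distributed $d$-dimensional subspace of $\mathbb C^K$. After enlarging the probability space, we may write it as the range of a $K\times d$ standard complex Gaussian matrix $V$.

Define $Z$ and $y$ by (6). The columns of $Z$ span $\operatorname{range}A\cap\operatorname{range}(Y)^\perp$. Hence, for $W=W_0$,

$$\Pi W_0=Z(Z^HZ)^{-1}Z^H,\qquad M_{kl}=v_k(Z^HZ)^{-1}v_l^H,\qquad Z^HZ=B+y^Hy, \tag{13}$$

where $B=V_{\mathcal T}^HG_{\mathcal T}^{-1}V_{\mathcal T}$.

For a fixed unit vector $x$, the form $x^HBx$ is a sum of independent exponential variables whose means are at most $4/3$ and add up to $\Lambda$. The Chernoff bound gives $\mathbb P(|x^HBx-\Lambda|>s)\le2\exp(-c\min\{s^2/K,s\})$. A union bound over a $1/4$-net of at most $9^{2d}$ unit vectors yields the first estimate below, and the other two are immediate:

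$$\|B-\Lambda I\|\lesssim\sqrt{dK},\qquad\|y\|^2\lesssim d/\delta^2,\qquad d\lesssim\|v_k\|^2\lesssim d\quad(k=1,2). \tag{14}$$

By (13), every weight $W\succeq W_0$ therefore satisfies

$$w_1\ge\frac{\|v_1\|}{\sqrt{\|B\|+\|y\|^2}}\gtrsim\min\{\sqrt\eta,\delta\}. \tag{15}$$

### 4.2 Verification of the Hypotheses of Proposition 2

From now on we use the hypotheses of Theorem 2 and take $W=W_0$. Since $\alpha$ and $\beta$ are finite,

$$K^{-1/2}\le C\delta^2,\qquad\eta^{3/2}\le C\delta^4 . \tag{16}$$

Hence $K\to\infty$, $\eta\to0$ and $\eta/\delta^2\le C\eta^{1/4}\to0$.

For $k\ne l$ we have $\mathbb P(|\phi_k\phi_l^H|>s)=(1-s^2)^{L-1}$. As $L/K\to1$, a union bound gives $\rho_{\max}=o_P(1)$.

To bound $\theta$, put $\varsigma(t)=\|G_{\mathcal T}^{-1}A_{\mathcal T}^Hu(t)\|^2\le4/3$. Since $\int_0^Nuu^H\,dt=I$, we have $\int_0^N\varsigma\,dt=\Lambda$. The function

$$F(t)=\|u^H(t)A_{\mathcal T}G_{\mathcal T}^{-1}V_{\mathcal T}\|^2-d\,\varsigma(t)$$

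has mean zero and variance $d\,\varsigma^2(t)$. It is a trigonometric polynomial of period $N$ with fewer than $2N$ terms. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\mathbb E\|F\|_\infty^2\le2\,\mathbb E\int_0^NF^2\,dt\le CdK .$$

Together with (6), (13) and (14), this gives

$$\theta^2\le\|B^{-1}\|\sup_t\|u^H(t)Z\|^2\lesssim\frac{d+\sqrt{dK}+d/\delta^2}{K}\to0 .$$

### 4.3 Limit Law of $\Theta$

By (14), $B^{-1}=\Lambda^{-1}(I+O_P(\sqrt\eta))$ and $yB^{-1}y^H\lesssim\eta/\delta^2\to0$. The Sherman–Morrison formula gives, in spectral norm,

$$(Z^HZ)^{-1}=\frac I\Lambda-\frac{y^Hy}{\Lambda^2}+\frac{O_P(\sqrt\eta)+o_P(\eta/\delta^2)}K .$$

By (6), each of $-v_1y^H$ and $yv_2^H$ equals $\frac d{\kappa_1\delta}\left(1+O_P(d^{-1/2}+\delta)\right)$. Inserting these into (13), we obtain for $k=1,2$

$$w_k^2=\frac{\|v_k\|^2}\Lambda(1+o_P(1)),\qquad M_{12}=\frac{v_1v_2^H}\Lambda+\frac{d^2\left(1+O_P(d^{-1/2})+o_P(1)\right)}{\kappa_1^2\Lambda^2\delta^2}+O_P(\eta^{3/2}). \tag{17}$$

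Also, $\mu=\Re M_{12}+O_P(\eta K^{-1/2})$, because $|\rho|\lesssim L^{-1/2}$.

To obtain $\Theta$ we multiply $\mu$ by a factor of order $\eta^{-1/2}\delta^{-2}$. The two additive errors become $O_P(\eta/\delta^2)$ and $O_P(\sqrt\eta\,K^{-1/2}\delta^{-2})$, and both tend to zero by (16). Therefore

$$\Theta=\frac{\xi_d}{\sqrt\Lambda\,\delta^2}+\frac{\sqrt2\,(d/\Lambda)^{3/2}}{\kappa_1^2\delta^4}\left(1+O_P(d^{-1/2})\right)+o_P(1).$$

If $d\to\infty$, the term $O_P(d^{-1/2})$ disappears. If $d$ is bounded, the whole second summand is $O_P(K^{-1/2})$ by (16), and $\beta=0$. In both cases $\Theta/\kappa_2$ converges in law to $\alpha\xi_{d_\infty}+\beta$. Since $(\alpha,\beta)\ne(0,1)$, this limit has no atom at $\pm1$.

For each problem, $\theta$ and $\Theta$ are almost surely continuous at $\epsilon=0$. So any strict inequality between these quantities and the bounds in Proposition 2 persists for small $\epsilon$. Apply that proposition with $\tau$ fixed, and then let $\tau\to0$. This proves Theorem 2. ∎

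## 5 Proof of Theorem 1

It suffices to prove each assertion along a subsequence of an arbitrary subsequence. Part (c) is then the case $\alpha=\beta=0$ of Theorem 2.

For parts (a) and (b), assume $\delta/\delta_*\to0$. By Proposition 1 it is enough to show that

$$w_1|\Re(\gamma-\rho)|/\delta^2\to\infty\quad\text{in probability}, \tag{18}$$

uniformly over all mixtures in the case of (b). The left side is almost surely continuous in $\epsilon\in[0,\infty]$. In (a) we may therefore take $0<\epsilon<\infty$. The same continuity shows that (18) at $\epsilon=0$ implies $\mathbb P(\mathcal E)\to0$.

### 5.1 A Formula for All $\epsilon$

Let $X=M^{-1}$. Then

$$\gamma=-\frac{X_{12}}{\sqrt{X_{11}X_{22}}},\qquad\frac{M_{12}}{\operatorname{tr}M}=-\frac{X_{12}}{\operatorname{tr}X},\qquad w_1^2\ge\frac1{X_{11}}. \tag{19}$$

Define

$$\Gamma=\left((G^{-1})_{\mathcal J}\right)^{-1},\quad H=S_{\mathcal J}^H\Gamma S_{\mathcal J},\quad R=(\epsilon I+H)^{-1},\quad F=G_{\mathcal I}^{-1}G_{\mathcal I\mathcal J}S_{\mathcal J},$$

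with $H=0$ and $F=0$ if $K=2$. These matrices are independent of $s_1,s_2$. By (7), $\Gamma\succeq cI$.

**Lemma 3.** *We have $X=G_{\mathcal I}^{-1}+(S_{\mathcal I}+F)R(S_{\mathcal I}+F)^H$. Uniformly in $\epsilon$ and $S_{\mathcal J}$, the matrix $D=G_{\mathcal I}^{-1}+FRF^H$ satisfies*

$$c\delta^{-2}\le D_{11}\le C\delta^{-2},\qquad D=D_{11}\left(\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+O(\delta)\right).$$

*Proof.* The matrix inversion lemma gives $(A^HW_\epsilon A)^{-1}=G^{-1}+SS^H/\epsilon$. Taking a Schur complement,

$$x^HXx=\min_{v:\ v_{\mathcal I}=x}\left\{v^HG^{-1}v+\|S^Hv\|^2/\epsilon\right\}.$$

Substitute $v_{\mathcal J}=G_{\mathcal J\mathcal I}G_{\mathcal I}^{-1}x+v'$. The expression in braces becomes

$$x^HG_{\mathcal I}^{-1}x+v'^H\Gamma^{-1}v'+\|(S_{\mathcal I}+F)^Hx+S_{\mathcal J}^Hv'\|^2/\epsilon .$$

Minimizing over $v'$ gives the formula for $X$.

The matrix $D$ is the value of $X$ at $S_{\mathcal I}=0$. The choice $v_{\mathcal J}=0$ then shows that $D\preceq(G^{-1})_{\mathcal I}$. By (7), $\|D\|\le C\delta^{-2}$ and $\mathbf 1^TD\mathbf 1\le C$, where $\mathbf 1=[1,1]^T$. Hence $\|D\mathbf 1\|\le C/\delta$. Finally,

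$$D_{11}\ge(G_{\mathcal I}^{-1})_{11}\ge\|u(t_1)-u(t_2)\|^{-2}\ge(\pi\delta)^{-2}.$$

These bounds give the stated form of $D$. ∎

Let $F_1,F_2$ be the rows of $F$. Lemma 3 gives

$$X_{kl}=D_{kl}+s_kRs_l^H+s_kRF_l^H+F_kRs_l^H,$$

and $\|F_kR\|^2\le\|R\|D_{kk}$. Conditionally on $S_{\mathcal J}$, we therefore have

$$\mathbb E\operatorname{tr}X\le C(\delta^{-2}+\operatorname{tr}R),\qquad\mathbb E|X_{12}-D_{12}|^2\le\|R\|_F^2+C\delta^{-2}\|R\|_F . \tag{20}$$

We distinguish three cases.

### 5.2 The Case $L\to\infty$ and $d\ge K^{1/3}$

Here $\delta=o(\eta^{3/8})$ and $d\to\infty$. For an $n\times p$ standard complex Gaussian matrix $\Omega$ with $n>p+1$, the inverse Wishart moments are [19]

$$\mathbb E\operatorname{tr}(\Omega^H\Omega)^{-1}=\frac p{n-p},\qquad\mathbb E\operatorname{tr}(\Omega^H\Omega)^{-2}=\frac{np}{(n-p)^3-(n-p)} .$$

Apply these to $S_{\mathcal J}$, for which $n-p=d-2$. Since $H\succeq cS_{\mathcal J}^HS_{\mathcal J}$,

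$$\operatorname{tr}H^{-1}\lesssim1/\eta,\qquad\delta^2\|H^{-1}\|_F\lesssim\delta^2Kd^{-3/2}=o\left((K/d^3)^{1/4}\right)=o(1). \tag{21}$$

As $H$ is invertible, Lemma 3 and (20) extend to $\epsilon=0$.

Condition on $S_{\mathcal J}$ and work in an eigenbasis of $H$, with eigenvalues $h_1\le\dots\le h_L$. Then

$$X_{12}-D_{12}=\sum_{j=1}^L\frac{h_j}{\epsilon+h_j}\,\chi_j,\qquad\chi_j=\frac{s_{1j}\overline{s_{2j}}+s_{1j}\overline{F_{2j}}+F_{1j}\overline{s_{2j}}}{h_j}.$$

The $\chi_j$ are independent and centered, and they do not involve $\epsilon$. Their total variance is $o_P(\delta^{-4})$, by (20) at $\epsilon=0$ and (21). The coefficients lie in $[0,1]$ and are monotone in $j$. Summation by parts and Kolmogorov's maximal inequality give

$$\sup_\epsilon|X_{12}-D_{12}|\le2\max_m\Big|\sum_{j\le m}\chi_j\Big|=o_P(\delta^{-2}).$$

So, with probability tending to one, $-\Re X_{12}\ge c\delta^{-2}$ for all $\epsilon$. Since $X$ decreases in $\epsilon$, (20) and (21) also give $\sup_\epsilon\operatorname{tr}X\lesssim\delta^{-2}+1/\eta$. By (19), with probability tending to one,

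$$\Re M_{12}\ge\gamma_0\operatorname{tr}M\quad\text{for all }\epsilon,\qquad\text{where }\gamma_0\gtrsim\min\{1,\eta/\delta^2\}.$$

This inequality is linear in $W$. It therefore holds for every mixture, and it implies $\Re\gamma\ge2\gamma_0$.

Eventually $\min\{1,\eta/\delta^2\}\ge\eta^{1/4}\ge(L+1)^{-1/4}$, so $|\rho|\lesssim L^{-1/2}$ is negligible compared with $\gamma_0$. Using (15), we obtain uniformly over all mixtures

$$\frac{w_1|\Re(\gamma-\rho)|}{\delta^2}\gtrsim\min\left\{\frac1\delta,\frac{\eta^{3/2}}{\delta^4}\right\}\to\infty .$$

This proves (b), and also (a) in the present case.

### 5.3 The Case $L\to\infty$ and $d<K^{1/3}$

Here $\delta=o(K^{-1/4})$ and $L/K\to1$. Put

$$\varphi_1=\operatorname{tr}R+\delta^{-2},\qquad\varphi_2=\|R\|_F+\delta^{-2}.$$

**Lemma 4.** *For every deterministic sequence of parameters $\epsilon\in(0,\infty)$,*

$$|\Re X_{12}|\gtrsim\varphi_2,\qquad\varphi_1\lesssim\varphi_2+K^{1/3}\varphi_2^{2/3}.$$

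*Proof.* Condition on $S_{\mathcal J}$ and fix $x\in(0,1)$. If $\|R\|_F\le x\delta^{-2}$, then (20) and Chebyshev's inequality give $|\Re X_{12}|\ge c\delta^{-2}\ge c\varphi_2/2$, except with probability $Cx$.

Otherwise $\|R\|_F\ge x\varphi_2/2$. Given $s_2$ as well, $\Re X_{12}$ is a real Gaussian variable with variance $\frac12\|(s_2+F_2)R\|^2$. Diagonalizing $R$ shows that, for $\lambda>0$,

$$\mathbb E\exp\left(-\lambda\|(s_2+F_2)R\|^2\right)\le\det(I+\lambda R^2)^{-1}\le(1+\lambda\|R\|_F^2)^{-1}.$$

Take $\lambda=1/(x\|R\|_F^2)$. By Markov's inequality, the variance exceeds $x\|R\|_F^2/2$ except with probability $Cx$. Hence $|\Re X_{12}|\ge x^{3/2}\|R\|_F$ except with probability $Cx$. As $x$ is arbitrary, the first claim follows.

For the second claim, let $m\in\{8,16,32,\dots\}$ with $m<L$. Let $\Omega_m$ be $S_{\mathcal J}$ without its last $m$ columns. Its number of rows exceeds its number of columns by $n_m=d-2+m\ge m-1$.

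Each diagonal entry of $(\Omega_m^H\Omega_m)^{-1}$ is the reciprocal of the squared distance from one column to the span of the others. That squared distance has the $\mathrm{Gamma}(n_m+1)$ law. The entry therefore has mean $1/n_m$ and standard deviation $1/(n_m\sqrt{n_m-1})$. By the inequalities of Minkowski and Chebyshev,

$$\mathbb P\left(\operatorname{tr}(\Omega_m^H\Omega_m)^{-1}>(1+s)K/n_m\right)\le\frac1{s^2(m-2)} .$$

These bounds are summable over dyadic $m$. So $\operatorname{tr}(\Omega_m^H\Omega_m)^{-1}\le\Xi K/m$ for all such $m$, with a single variable $\Xi=O_P(1)$.

The $m$ largest eigenvalues of $R$ add up to at most $\sqrt m\|R\|_F$. By Cauchy interlacing and $H\succeq cS_{\mathcal J}^HS_{\mathcal J}$, the others add up to at most $C\operatorname{tr}(\Omega_m^H\Omega_m)^{-1}$. Thus

$$\operatorname{tr}R\le\sqrt m\,\varphi_2+C\,\Xi K/m .$$

This is also true for $m\ge L$. Choosing a dyadic $m\ge8$ of order $1+(K/\varphi_2)^{2/3}$ proves the second claim. ∎

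By (19), (20) and Lemma 4,

$$|\Re\gamma|\gtrsim\varphi_2/\varphi_1\gtrsim\min\left\{1,\sqrt{\varphi_1/K}\right\},\qquad w_1\gtrsim\varphi_1^{-1/2}.$$

Since $\varphi_1\ge\delta^{-2}\to\infty$, the term $|\rho|\lesssim K^{-1/2}$ is negligible compared with $|\Re\gamma|$. We use the last bound on $w_1$ when $\varphi_1\le K$, and (15) when $\varphi_1>K$. This gives

$$\frac{w_1|\Re(\gamma-\rho)|}{\delta^2}\gtrsim\min\left\{\frac1\delta,\frac1{\sqrt K\,\delta^2}\right\}\to\infty .$$

### 5.4 The Case of Bounded $L$

We may assume that $L$ is constant, and that either $d=1$ throughout or $d\ge2$ throughout. Let $\Pi_0$ be the projection onto $\ker S_{\mathcal J}\subset\mathbb C^L$. It has rank one if $d=1$ and is zero otherwise.

The nonzero eigenvalues of $H$ are bounded away from zero in probability. For $d=1$ this holds because $S_{\mathcal J}$ has fixed size, and for $d\ge2$ it follows by keeping only $L$ rows of $S_{\mathcal J}$. Thus $R=\Pi_0/\epsilon+O_P(1)$. Since $F\Pi_0=0$, we have $\|F_kR\|\lesssim1/\delta$, and Lemma 3 gives

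$$X=D_{11}\left(\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+o_P(1)\right)+\frac1\epsilon S_{\mathcal I}\Pi_0S_{\mathcal I}^H .$$

By (19),

$$\Re(\gamma-\rho)=c_0-\Re\chi+o_P(1),\qquad\chi=\rho+c_1s_1\Pi_0s_2^H,$$

where $c_0=D_{11}\prod_{k=1}^2(D_{11}+\|s_k\Pi_0\|^2/\epsilon)^{-1/2}$ and $c_1=c_0/(\epsilon D_{11})$. Multiplying $s_2$ by a unimodular number preserves $c_0$, $c_1$ and the law of $S$, and rotates $\chi$. So the argument of $\chi$ is uniform, given $c_0$ and $|\chi|$.

Next, $|\chi|\ge\inf_{x\ge0}|\rho+xs_1\Pi_0s_2^H|$, and this infimum is almost surely positive. It equals $|\rho|$ if $\Pi_0$ is $0$ or $I$. Otherwise, $\rho$ is almost surely not a real multiple of $s_1\Pi_0s_2^H$. By unitary invariance, the law of the infimum is constant along the sequence. Hence $|\chi|\gtrsim1$.

Given $c_0$ and $|\chi|$, the probability that $|c_0-\Re\chi|\le x$ is at most $C\sqrt{x/|\chi|}$. It follows that $|\Re(\gamma-\rho)|\gtrsim1$. Finally, $\eta\ge1/(L+1)$, so (15) gives $w_1\gtrsim\delta$. This proves (18) and completes the proof of Theorem 1. ∎

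## 6 Examples

We evaluate the results in closed form in two situations, both under Assumption 1.

**Example 1 (explicit constants).** Suppose that $K\to\infty$, and that $N$ times the minimum separation of $f_1,f_3,\dots,f_K$ tends to infinity. Then $\Lambda/K\to1$ by (5).

Summation by parts gives $|u^H(t_k)u^{(j)}(t)|\le C/\operatorname{dist}(t,t_k)$ for $j\le2$. So $u(t_1)$, $u[t_1,t_2]$ and $u[t_1,t_2,0]$ are asymptotically orthogonal to $\operatorname{range}A_{\mathcal J}$. Their Gram matrix converges to that of $1$, $2\pi ix$ and $(2\pi ix)^2/2$ in $L^2[-\frac12,\frac12]$. Hence $\kappa_1\to\pi/\sqrt3$ and $\kappa_2\to\pi^2/\sqrt{45}$, and in Theorem 2

$$\alpha=\lim\frac{\sqrt{45}}{\pi^2\sqrt K\,\delta^2},\qquad\beta=\lim\frac{9\sqrt{10}\,\eta^{3/2}}{\pi^4\delta^4}.$$

If $d/K^{1/3}\to\infty$ and $d/K\to0$, the probability of $\mathcal E$ passes sharply from zero to one at

$$f_2-f_1=\frac{810^{1/8}}{\pi N}\left(1-\frac LK\right)^{3/8}\approx\frac{0.735}N\left(1-\frac LK\right)^{3/8}.$$

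If $L=K-1$, the transition is gradual. The variable $\xi_1$ is the cosine of a uniform angle times the square root of an independent $\mathrm{Gamma}(2)$ variable. Its density is $\pi^{-1/2}(x^2+\frac12)e^{-x^2}$. For $\delta=\lambda K^{-1/4}$ with $\lambda$ fixed, we get

$$\mathbb P(\mathcal E)\to\frac1{\sqrt\pi}\int_{|x|<\pi^2\lambda^2/\sqrt{45}}\left(x^2+\tfrac12\right)e^{-x^2}dx .$$

**Example 2 (exact recovery from an unresolved spectrum).** Suppose that $\delta/\delta_*\to\infty$ and $\delta/\eta^{1/4}\to0$, which forces $d\to\infty$. One instance is $d=\lfloor\sqrt K\rfloor$ and $\delta=K^{-1/6}$. By Theorem 1(c), WANM with $W_0$ succeeds with probability tending to one.

Neither of its two ingredients resolves the pair. For ANM we have $w_1=1$, $\gamma\to1$ and $\rho=o_P(1)$, so by Proposition 1 it fails with probability tending to one.

For the weight $W_0$, (17) gives $w_k^2=(1+o_P(1))\,d/\Lambda$ and $M_{12}=o_P(\eta)$. Moreover, $b(0)=\frac12(b(t_1)+b(t_2))+O(\delta^2)$ and $\delta^2=o(\sqrt\eta)$. Therefore $w^2(0)/w_k^2\to1/2$ in probability for $k=1,2$. The MUSIC spectrum is asymptotically twice as high at the midpoint as at either true frequency. By the usual midpoint criterion [20], it does not resolve the pair.

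## 7 Conclusion

We determined the two-point resolution limit of the weighted atomic norm method of [1] when there are fewer channels than frequencies. For noiseless data with Gaussian amplitudes and an otherwise separated spectrum, the limit is of order $N^{-1}\max\{K^{-1/4},(1-L/K)^{3/8}\}$. The full-rank assumption is thus necessary for the method to be separation-free. Without it, the method still resolves a pair far below $1/N$ when $L/K\to1$.

Our upper bound treats one close pair. Larger clusters, noisy data, and data-dependent tuning outside the range of Theorem 1(b) remain open.
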